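# The Computational Price of Instance-Optimal Best Group Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear best group identification, an agent samples arms with $D$-dimensional rewards and seeks the group of arms whose coordinatewise best means have the largest weighted sum. We determine how much the agent can gain from unknown dependence among the objectives, and how much of this gain is available in polynomial time. For bounded rewards with means away from the boundary, we express the characteristic time $T^*$ through means and covariances, up to universal constants. We then give a polynomial-time algorithm whose sample complexity has leading term $O(\sqrt m)\,T^*\log(1/\delta)$, where $m$ is the number of common factors in the noise of an arm. It is correct under any dependence and does not know $m$. With exponential time, the factor $\sqrt m$ disappears. Under the planted clique conjecture, no polynomial-time algorithm achieves the factor $m^{1/2-\epsilon}$ with polynomial lower-order terms, even for two groups of two arms.

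## 1 Introduction

Pure exploration in multi-armed bandits asks how many samples are needed to answer a question about unknown reward distributions with error probability $\delta$. The usual benchmark is $T^*\log(1/\delta)$, where the *characteristic time* $T^*$ comes from a change of measure [KCG16, GK16]. For best arm identification, fast algorithms attain it. With vector rewards, $T^*$ also depends on the joint law of the objectives, and much less is understood.

We study *linear best group identification (LBGI)*, introduced by Shahverdikondori, Badri and Kiyavash [SBK25]. Each group of arms is scored by a weighted sum of its best means in the $D$ objectives. Their algorithm, EECB, uses one confidence interval per objective and is therefore valid under any dependence. Their lower bound uses fully dependent noise, and on suboptimal groups it is up to a factor $D^2$ below their upper bound. This leaves open whether one algorithm can be optimal for whatever dependence it faces.

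For example, suppose that teams of models are compared on many tasks, and each team uses its best member for each task. One run of a model gives a score on every task. These scores share some sources of noise, such as the training seed. Errors that cancel across tasks should make the comparison cheap. To rely on such cancellation, however, the agent must know that it occurs on every set of tasks where the model might be its team's best member. We show that this creates a computational barrier, and we determine its size. Appendix A discusses related work.

### 1.1 Contributions

- We characterize $T^*$ up to universal constants under arbitrary unknown dependence (Theorem 3.2). We also show that the problem separates across arms once suitable prices are placed on the objectives (Theorem 3.3).

- We propose the polynomial-time *Price and Verify (PV)* algorithm. Its leading term is within $O(\min\{\sqrt m,D^{1/3}\})$ of optimal, for any number of groups and arms (Theorem 4.1). In particular, it is optimal up to a constant for both independent and fully dependent objectives. An exponential-time variant is optimal up to a constant under every dependence.

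- Under the planted clique conjecture, we prove that the exponent of $\sqrt m$ cannot be improved (Theorem 4.4). Polynomial time thus costs a factor $m^{1/2\pm o(1)}$ in samples, although the best group is computable in linear time from the means.

**Paper Outline.** Section 2 fixes the model. Section 3 studies the characteristic time, and Section 4 gives the algorithm and the lower bound. All proofs are in the Appendix.

## 2 Problem Setup

There are $N\ge2$ groups of $K\ge2$ arms. Pulling arm $a=(i,j)$ returns an independent sample from an unknown distribution $\nu_a$ on $[0,1]^D$, with mean $\mu_a$ and covariance $\Sigma_a$. We use bounded rewards in place of the sub-Gaussian rewards of [SBK25], and assume nothing about their joint law. Superscripts index objectives, $|x|$ is the $\ell_1$ norm, and $C$ denotes universal constants.

The known weights $w^d>0$ sum to one. Group $i$ has efficiency vector $R_i$ and value $f_i$, given by
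$$R_i^d=\max_j\mu_{i,j}^d,\qquad f_i=w^\top R_i.$$
We consider environments $\nu$ with a unique best group, denoted $*$, and put $\Delta=f_*-\max_{i\ne*}f_i$. An algorithm is *$\delta$-correct* if, in every such environment, its stopping time $\tau$ is almost surely finite and its answer is wrong with probability at most $\delta$.

Let $\mathrm{Alt}(\nu)$ be the set of environments with a different unique best group. The characteristic time is
$$T^*(\nu)=\inf\Big\{|n| : n\in\mathbb R_{\ge0}^{NK},\ \sum_a n_a\,\mathrm{KL}(\nu_a,\nu'_a)\ge1\ \text{ for all }\nu'\in\mathrm{Alt}(\nu)\Big\}.$$
Every $\delta$-correct algorithm satisfies $\mathbb E_\nu\tau\ge T^*(\nu)\log\frac1{2.4\delta}$ [KCG16, GK16].

**Definition 2.1 (Factors).** For $m\ge1$, an environment has *$m$ factors* if every $\Sigma_a$ can be written as $A_aA_a^\top+\Psi_a$, with $A_a\in\mathbb R^{D\times m}$ and $\Psi_a$ diagonal and nonnegative. It is *interior* if all means lie in $[1/4,3/4]$.

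Independent objectives need only $m=1$. So do fully dependent ones, in which all coordinates share one noise variable. Every environment has $D$ factors. Correctness is always required on all environments, whatever their number of factors and whether or not they are interior.

An algorithm is *efficient* if, on rational data, its first $t$ rounds take time polynomial in $t,N,K,D$ and the bit lengths of $w$, $\delta$ and the rewards. Randomization is allowed.

## 3 Characteristic Time under Unknown Dependence

A *selection* divides the weight of each objective among the arms of a group. The set of selections is
$$\Pi=\Big\{\pi\in\mathbb R_{\ge0}^{K\times D}:\ \sum_j\pi_j=w\Big\}.$$
If $\mu_i$ is the $K\times D$ matrix of means of group $i$, then $f_i=\max_{\pi\in\Pi}\langle\pi,\mu_i\rangle$.

Given positive semidefinite (PSD) matrices $Q_a$ and an allocation $n>0$, define
$$V_i(\pi)=\Big(\sum_j\frac{\pi_j^\top Q_{i,j}\pi_j}{n_{i,j}}\Big)^{1/2},\qquad B_i(\pi)=\max_j\frac{|\pi_j|}{n_{i,j}},\qquad W_i=\max\{V_i,B_i\}.$$
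These are the two terms of a Bernstein confidence width.

**Definition 3.1 (Certificate).** A pair $(\rho,n)$ with $\rho\in\Pi$ and $n>0$ is a *certificate* for $(\mu,Q)$ if
$$W_*(\rho)+W_i(\pi)\le\langle\rho,\mu_*\rangle-\langle\pi,\mu_i\rangle\qquad\text{for all }i\ne*,\ \pi\in\Pi.\tag{1}$$
Its *size* is $|n|$ and its *margin* is $\langle\rho,\mu_*\rangle-\max_{i\ne*}f_i$. Let $H(\mu,Q)$ be the infimum of the sizes, and let $H(\nu)=H(\mu,\Sigma)$.

**Theorem 3.2 (Characteristic Time).** *Every environment satisfies $T^*(\nu)\le4H(\nu)$. Every interior environment also satisfies $H(\nu)\le1024\,T^*(\nu)$.*

Condition (1) involves one selection of the best group, but all selections of each other group. The latter requirement couples the arms, because they compete for the same objectives. We now remove this coupling.

Fix a suboptimal group and drop its index. Let $g_j^d=R^d-\mu_j^d$. For $\gamma>0$, let $h(\gamma)$ be the infimum of $\sum_jn_j$ subject to
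$$W(\pi)\le\gamma+\langle g,\pi\rangle\qquad\text{for all }\pi\in\Pi.\tag{2}$$
For each $d$, choose a *leader* $p(d)$ with the largest mean, and a *runner-up* $p'(d)$ with the largest mean among the other arms. Let $\pi^\circ$ be the selection supported on the leaders. Put
$$b_j=\max_{\pi\in\Pi}\frac{|\pi_j|}{\gamma+\langle g,\pi\rangle},\qquad \sigma_j=(\pi_j^{\circ\top}Q_j\pi^\circ_j)^{1/2},\qquad\sigma=\sum_j\sigma_j.$$
When $\gamma$ is the gap of the group, $1/b_j$ is the arm gap $\Delta_{i,j}$ of [SBK25].

Define costs $c_j^d=g_j^d/\gamma$ for $j\ne p(d)$, and $c_{p(d)}^d=g_{p'(d)}^d/\gamma$. For any vector $c\ge0$, write
$$Z(c)=\{z\in\mathbb R^D:\ 0\le z\le w,\ c^\top z\le1\}.$$
A *price vector* $x$ has an entry $x_j$ for each arm and an entry $x^d$ for each objective. Let $\mathcal X$ be the set of price vectors whose entries sum to one and are all at least $1/(2(K+D))$. Define
$$\ell_j(x,z)=x_j+\sum_d\frac{x^dz^d}{w^d}+c_j^\top z,\qquad \phi_j(x)=\max_{z\in Z(c_j)}\frac{z^\top Q_jz}{\ell_j(x,z)},\qquad F=\sum_j\phi_j.$$

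**Theorem 3.3 (Decoupling by Prices).** *For every $x\in\mathcal X$, any allocation with*
$$n_j\ge b_j+16\,\frac{\sigma_j\sigma+\phi_j(x)}{\gamma^2}\qquad\text{for all }j\tag{3}$$
*satisfies (2). Conversely,*
$$\sum_jb_j+\frac{\sigma^2+\min_{\mathcal X}F}{\gamma^2}\le C\,h(\gamma).$$

## 4 Efficient Linear Best Group Identification

### 4.1 Failure of Naive Approaches

Separate confidence intervals miss cancellation. Take uniform weights and two groups, each containing an arm constantly equal to $\frac14\mathbf 1$. Let the other arm of each group have independent Bernoulli coordinates, with means $\frac12+\Delta$ in the first group and $\frac12$ in the second. Theorem 3.2 gives $T^*=O(1/\Delta+1/(D\Delta^2))$. EECB needs order $\Delta^{-2}\log(1/\delta)$ pulls as $\delta\to0$.

A likelihood-ratio stopping rule exploits cancellation. Evaluating it directly, however, requires a search over $K^D$ assignments of objectives to arms.

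### 4.2 Price and Verify Algorithm

PV works in phases of doubling length. Each phase uses fresh samples and has three steps.

**Estimation.** Uniform sampling gives estimates of the means and slightly inflated estimates of the covariances.

**Pricing.** PV computes a certificate for these estimates. It finds prices by gradient descent and bounds each $\phi_j$ from above by a relaxation. The resulting certificate is always valid for the estimates. Only its size depends on the quality of the relaxation.

**Verification.** PV samples according to the certificate, and stops if the new first and second moments agree with the estimates.

> **Algorithm 1: Price and Verify (PV)**
>
> **Input.** $w$ and $\delta$. For $r=1,2,\dots$:
>
> 1. Set $M=2^r$, $\eta=\sqrt{\log(32NKD^2)/(2M)}$ and $L=8\log(2r^2/\delta)$.
> 2. Pull each arm $M$ times. Let $\hat\mu_a$ and $\hat\Sigma_a$ be the mean and covariance of its empirical distribution. Set $Q_a=\hat\Sigma_a+8\eta\mathbf 1\mathbf 1^\top$.
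> 3. If $\hat\mu$ has no unique best group, go to the next phase. Otherwise call this group $\hat i$. Compute a certificate $(\rho,n)$ for $(\hat\mu,Q)$ by Lemma C.3, and let $\hat\gamma$ be its margin.
> 4. If $L|n|>NKM$, go to the next phase.
> 5. Pull each arm $t_a=M+\lfloor Ln_a\rfloor$ more times. Let $\bar\mu_a$ and $\bar S_a$ be the averages of $X$ and $(X-\hat\mu_a)(X-\hat\mu_a)^\top$ over these new samples $X$.
> 6. If every arm has $\|\bar\mu_a-\hat\mu_a\|_\infty\le\hat\gamma/8$ and $\bar S_a\le Q_a$ entrywise, **output** $\hat i$.

**Theorem 4.1 (Correctness and Upper Bound for Algorithm 1).** *PV is efficient and $\delta$-correct. On every environment with $m$ factors, with $H=H(\nu)$ and $\alpha=\min\{\sqrt m,D^{1/3}\}$,*
$$\mathbb E_\nu\tau\le C\alpha H\log(1/\delta)+C\,NK(\alpha H)^2\log(NKD).$$
*A variant that uses $2^{O(D)}$ times more computation is $\delta$-correct and satisfies this bound with $\alpha=1$ on every environment. On interior environments, $H$ may be replaced by $T^*(\nu)$.*

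**Remark 4.2.** The second term does not depend on $\delta$. It is polynomial in $N,K,D$ and $1/\Delta$, since $H\le4NK/\Delta^2$. We have not optimized it.

### 4.3 Lower Bound

We use the following standard assumption (see [BR13]).

**Conjecture 4.3 (Planted Clique).** Fix $\beta\in(0,1/2)$. No randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{\beta}\rceil$ random vertices, with both error probabilities at most $1/3$ for all large $n$.

**Theorem 4.4 (Lower Bound for Efficient Algorithms).** *Assume Conjecture 4.3, and fix $\epsilon\in(0,1/2)$ and $C_0\ge1$. No efficient $\delta$-correct algorithm satisfies*
$$\mathbb E_\nu\tau\le C_0\,m^{1/2-\epsilon}\,T^*(\nu)\log(1/\delta)+(D/\Delta)^{C_0}\log^{1-\epsilon}(1/\delta)\tag{4}$$
*for all $m\ge2$, all $\delta<1/3$, and all interior environments with $m$ factors, $N=K=2$, $D=\binom m2$ and uniform weights.*

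**Remark 4.5.** The additive term of Theorem 4.1 has the form allowed in (4), so the two theorems match in the exponent of $m$. Some restriction on this term is necessary, because an efficient algorithm can afford exhaustive search once $\log(1/\delta)$ is exponential in $D$.

The hard environments have only one random arm, so the difficulty lies entirely in deciding when to stop. It is also caused by the group structure: with one arm per group, LBGI is ordinary best arm identification for the scalar reward $w^\top X$.

## 5 Conclusion

Unknown dependence among objectives can be exploited in LBGI up to a constant factor in the leading term. Under the planted clique conjecture, doing so in polynomial time costs a factor $m^{1/2\pm o(1)}$. In terms of $D$ alone, our bounds place this price between $D^{1/4-o(1)}$ and $O(D^{1/3})$, and we do not close that interval. We also leave open the best additive term, and the case of means near $0$ or $1$.

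# Appendix

Appendix A covers related work. Appendices B and C prove the results of Sections 3 and 4.

## A Discussion on Related Work

**Pure Exploration in Multi-Objective Bandits.** The closest work is [SBK25], whose LBGI guarantees depend only on the means and weights. For Gaussian Pareto set identification, asymptotically optimal algorithms are known for independent objectives [CGK24] and for known covariance [KJK25]. The former takes time exponential in the dimension. The stopping rule of the latter uses a number of posterior draws of order at least $1/\delta$. More recently, [XCWQ26] studies characteristic times under general preferences, and [XLJ+26] selects a few arms to represent many objectives. We know of no earlier LBGI result that adapts to dependence or that limits efficient algorithms.

**Single-Objective Case.** The characteristic time is attainable in parametric [GK16] and nonparametric [AJG20] best arm identification. It is also attainable in polynomial time for Gaussian combinatorial semi-bandits with a linear optimization oracle [TWPL23]. The division of PV into estimation and verification follows [Kar16]. The product in our correctness proof is a standard betting statistic (see [WR24]).

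**Computational Barriers and Borrowed Tools.** A computational gap in reinforcement learning appears in [KLLM22]. Planted clique has been used to prove hardness of sparse PCA detection [BR13], restricted isometry certification [WBP16] and norm approximation [THZ26]. Our reduction belongs to this line, and amplifying a planted clique by products is a known idea (see [AAMMW11]).

Our single-arm subproblem is a relative of sparse PCA. The relaxations in Lemma C.1 adapt cumulative coherence [Tro04] and the combination of a column bound with a spectral bound in [CPR15]. The prices in Theorem 3.3 are inspired by supporting prices in combinatorial auctions [FGL15].

## B Proofs of Section 3

We start with some elementary facts. Each $V_i$ is a seminorm on $\mathbb R^{K\times D}$. Multiplying $n$ by $s^2\ge1$ divides $W_i$ by at least $s$. Let $q\ge1$ bound the absolute entries of the $Q_a$. Then every certificate with margin $\gamma$ satisfies
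$$\gamma\ge1/|n|,\qquad |n|\ge K,\qquad\text{and moreover}\qquad H(\mu,Q)\le4qNK/\Delta^2.\tag{5}$$
For the first bound, sum $|\rho_j|\le\gamma n_{*,j}$ over $j$. For the second, a selection concentrated on one arm shows that $n_{i,j}\ge1$ for $i\ne*$. For the third, take an optimal $\rho$ and $n_a=4q/\Delta^2$.

We also use
$$y-y^2\le\log(1+y)\le y\qquad\text{for }y\ge-1/2.\tag{6}$$

### B.1 Proof of Theorem 3.2

**The bound $T^*\le4H$.** Let $(\rho,n)$ be a certificate. Let $\nu'\in\mathrm{Alt}(\nu)$ have best group $i$, and let $\pi$ be an optimal selection of group $i$ under $\nu'$. Put $u_{*,j}=\rho_j$, $u_{i,j}=-\pi_j$, and $u_a=0$ for all other arms. Then
$$G:=\sum_au_a^\top\mu_a>0,\qquad\sum_au_a^\top\mu'_a\le0.$$
By (1), the variable $Y_a=u_a^\top(X-\mu_a)/(2Gn_a)$ satisfies $|Y_a|\le1/2$. The variational formula for KL and (6) give
$$\mathrm{KL}(\nu_a,\nu_a')\ge\mathbb E_{\nu_a}\log(1+Y_a)-\log\mathbb E_{\nu'_a}(1+Y_a)\ge-\mathbb E_{\nu_a}Y_a^2-\mathbb E_{\nu_a'}Y_a.$$
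Hence
$$\sum_an_a\mathrm{KL}(\nu_a,\nu_a')\ge-\frac{V_*(\rho)^2+V_i(\pi)^2}{4G^2}+\frac12\ge\frac14.$$
So $4n$ is feasible in the definition of $T^*$.

**The bound $H\le1024\,T^*$.** Let $n^0$ be feasible in the definition of $T^*$. For $i\neq*$, replace $\nu_{i,j}$ by its mixture with the point mass at $\mathbf 1$, giving the point mass weight $3/4$. Group $i$ then has value at least $13/16$ and becomes the unique best group. The KL divergence is at most $\log4$, so $n^0_{i,j}\ge1/\log4$. It follows that $NK\le3|n^0|$. Thus $n_a=n_a^0+1$ defines a feasible allocation with $|n|\le4|n^0|$.

Let $\mathcal M_i$ be the set of mean matrices of all tuples $(\nu'_{i,j})_j$ whose *cost* $\sum_jn_{i,j}\mathrm{KL}(\nu_{i,j},\nu'_{i,j})$ is at most $1/3$. This set is bounded and convex.

**Lemma B.1.** *For every group $i$, selection $\pi$ and sign $s\in\{\pm1\}$, some $\mu'\in\mathcal M_i$ satisfies $s\langle\pi,\mu'-\mu_i\rangle\ge W_i(\pi)/16$.*

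*Proof.* Suppose first that $W_i(\pi)=|\pi_j|/n_{i,j}$ for some $j$. Mix $\nu_{i,j}$ with a point mass of weight $p=1/(4n_{i,j})\le1/4$, placed at $\mathbf 1$ if $s=1$ and at $0$ otherwise. The cost is at most $-n_{i,j}\log(1-p)\le1/3$. Since $\nu$ is interior, every mean of this arm moves by at least $p/4$ in direction $s$. This gives the claim.

Otherwise $W_i(\pi)=V:=V_i(\pi)\ge B_i(\pi)$. Give $\nu'_{i,j}$ the density $1+Y_j$ with respect to $\nu_{i,j}$, where
$$Y_j=\frac{s\,\pi_j^\top(X-\mu_{i,j})}{2Vn_{i,j}}.$$
Here $|Y_j|\le1/2$ and $\mathbb EY_j=0$. By (6), the cost is at most $\sum_jn_{i,j}\mathbb EY_j^2=1/4$. Moreover $s\langle\pi,\mu'-\mu_i\rangle=V/2$. ∎

Let $\theta=\inf_{\mu'\in\mathcal M_*}\max_{\rho\in\Pi}\langle\rho,\mu'\rangle$. By the minimax theorem, a single $\rho\in\Pi$ satisfies $\langle\rho,\mu'\rangle\ge\theta$ for all $\mu'\in\mathcal M_*$.

We claim that $\langle\pi,\mu''\rangle\le\theta$ for all $i\ne*$, $\pi\in\Pi$ and $\mu''\in\mathcal M_i$. Otherwise we could change groups $*$ and $i$, at total cost at most $2/3$, so that $i$ strictly beats $*$. A tie for the best place would involve an unchanged group. Such a tie can be broken at arbitrarily small cost by mixing that group's arms with the point mass at $\mathbf 1$. We would obtain an alternative of cost less than one, contradicting the feasibility of $n$.

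Lemma B.1 now gives
$$\langle\rho,\mu_*\rangle-\theta\ge W_*(\rho)/16,\qquad\theta-\langle\pi,\mu_i\rangle\ge W_i(\pi)/16.$$
Adding these shows that $(\rho,256n)$ is a certificate. Its size is at most $1024|n^0|$. ∎

### B.2 Proof of Theorem 3.3

For an allocation $n>0$, define
$$P=\Big\{z\in\mathbb R_{\ge0}^{K\times D}:\ \sum_jz_j\le w,\ \langle c,z\rangle\le1\Big\},\qquad\Gamma=\max_{z\in P}V(z).$$
The first lemma replaces $\Pi$ by $P$, which is closed under decreasing coordinates. The second constructs the prices.

**Lemma B.2.** *(a) Every $\pi\in\Pi$ satisfies $V(\pi)\le V(\pi^\circ)+2\Gamma\,(1+\langle g,\pi\rangle/\gamma)$. (b) If $n$ satisfies (2), then $\Gamma\le24\gamma$.*

*Proof.* (a) Write $\pi-\pi^\circ=z^+-z^-$, where $z^+\ge0$ is supported off the leaders and $z^-\ge0$ on the leaders. Both have column sums at most $w$. Also $\langle c,z^+\rangle=\langle g,\pi\rangle/\gamma$. The runner-up has the smallest gap among non-leaders, so $\langle c,z^-\rangle\le\langle c,z^+\rangle$. Hence $z^\pm/(1+\langle g,\pi\rangle/\gamma)\in P$, and the triangle inequality gives (a).

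(b) Split $z\in P$ as $z'+z''$, with $z'$ off the leaders and $z''$ on the leaders. Let $I$ be a uniformly random subset of the arms. Starting from $\pi^\circ$, move the mass $(z')_j^d$ from $p(d)$ to $j$ whenever $j\in I$ and $p(d)\notin I$. The result is a selection $\pi^I$ with $\langle g,\pi^I\rangle\le\gamma$. By (2),
$$V(\pi^I-\pi^\circ)\le2\gamma+\gamma.$$
Now set the rows of $\pi^I-\pi^\circ$ outside $I$ to zero. This does not increase $V$, and the resulting matrix has expectation $z'/4$. Jensen's inequality gives $V(z')\le12\gamma$.

For $z''$, move the mass $(z'')_{p(d)}^d$ from $p(d)$ to $p'(d)$ whenever $p(d)\in I$ and $p'(d)\notin I$. The same argument applies, now with expectation $-z''/4$. So $V(z'')\le12\gamma$. ∎

**Lemma B.3.** *For every $n>0$, some $x\in\mathcal X$ satisfies $\phi_j(x)\le6\Gamma^2n_j$ for all $j$.*

*Proof.* If $\Gamma=0$, then every $\phi_j$ vanishes. Otherwise let $y$ maximize $V^2$ over $P$, and put
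$$v_j=\frac{y_j^\top Q_jy_j}{n_j},\qquad\kappa_j^d=\frac{2y_j^d\,(Q_jy_j)^d}{n_j},\qquad\kappa^d=\sum_j\kappa_j^d.$$
Any positive coordinate of $y$ can be decreased within $P$, so optimality gives $\kappa_j^d\ge0$. Also $\sum_jv_j=\Gamma^2$ and $\sum_d\kappa^d=2\Gamma^2$.

Fix $j$ and $z\in Z(c_j)$. Define $\tilde y$ by $\tilde y_j=z$ and
$$\tilde y_k^d=y_k^d\,(1-z^d/w^d)(1-c_j^\top z)\qquad(k\ne j).$$
Then $\tilde y\in P$. Bounding each convex quadratic with $k\ne j$ below by its tangent at $y_k$ gives
$$\Gamma^2\ge V(\tilde y)^2\ge\frac{z^\top Q_jz}{n_j}+\Gamma^2-v_j-\sum_d\kappa^d\Big(\frac{z^d}{w^d}+c_j^\top z\Big).$$
Let $\bar x$ be the probability vector with entries $\bar x_j=v_j/(3\Gamma^2)$ and $\bar x^d=\kappa^d/(3\Gamma^2)$. Rearranging yields
$$z^\top Q_jz\le3\Gamma^2n_j\,\ell_j(\bar x,z).$$
Let $x$ be the average of $\bar x$ and the uniform vector. Then $x\in\mathcal X$ and $\ell_j(\bar x,z)\le2\ell_j(x,z)$, which proves the lemma. ∎

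Suppose that $n$ satisfies (3). The term $b_j$ ensures that $B(\pi)\le\gamma+\langle g,\pi\rangle$. The term $\sigma_j\sigma$ ensures that $V(\pi^\circ)\le\gamma/4$. If $z\in P$, then $z_j\in Z(c_j)$ for each $j$, so
$$V(z)^2\le\frac{\gamma^2}{16}\sum_j\ell_j(x,z_j)\le\frac{\gamma^2}8.$$
Since $\frac14+\frac2{\sqrt8}<1$, Lemma B.2(a) yields (2).

Conversely, suppose that $n$ satisfies (2). Then $n_j\ge b_j$ for every $j$. Cauchy–Schwarz gives $\sigma^2\le V(\pi^\circ)^2|n|\le\gamma^2|n|$. Lemmas B.2(b) and B.3 give $\min_{\mathcal X}F\le6\cdot24^2\gamma^2|n|$. Adding these bounds completes the proof. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

For a PSD matrix $Q$, let $\Phi(z)=\max_{0\le y\le z}y^\top Qy$. An *oracle* takes $Q$ and $c\ge0$, and returns a point $z\in Z(c)$ and a number
$$U\ge\max_{y\in Z(c)}y^\top Qy.$$
It has *ratio $\alpha\ge1$ on $Q$* if $U\le\alpha\Phi(z)$ for every $c$. Enumerating the vertices of $Z(c)$ gives ratio $1$ in time exponential in $D$. The exponential-time variant of PV uses this oracle.

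**Lemma C.1.** *There is a polynomial-time oracle with ratio $CD^{1/3}$ on every PSD matrix. It also has ratio $C\sqrt m$ on every PSD matrix of the form $AA^\top+\Psi+E$, where $A$ has $m$ columns, $\Psi$ is diagonal and nonnegative, and all entries of $E$ lie in $[5\eta,11\eta]$ for some $\eta\ge0$. It does not need to know this decomposition.*

*Proof.* We combine three bounds.

*Row sums.* For each $d$, let $y_{(d)}$ maximize $(Qy)^d$ over $Z(c)$, with value $r^d$. Let $y_0$ be a vertex of $Z(c)$ maximizing $r^\top y$, with value $U_1$. These are linear programs. Every $y\in Z(c)$ satisfies $y^\top Qy\le r^\top y\le U_1$.

Let $y_1$ be the vector $y_{(d)}$ with the largest value of $y^\top Qy$. Put $z_1=(y_0+y_1)/2$ and $\Lambda=4\Phi(z_1)$. Then
$$y^\top Qy\le\Lambda\qquad\text{if }0\le y\le y_0\text{ or }y=y_{(d)}\text{ for some }d.\tag{7}$$
Suppose that $Q$ has the stated form. Its three parts are nonnegative on nonnegative vectors, so each part also satisfies (7). We bound their contributions to $U_1=\sum_dy_0^d\,(Qy_{(d)})^d$.

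Let $a_d$ be the rows of $A$. Since $\|A^\top y_{(d)}\|_2\le\sqrt\Lambda$, the part $AA^\top$ contributes at most $\sqrt\Lambda\sum_dy_0^d\|a_d\|_2$. Draw $\xi\sim\mathcal N(0,I_m)$, and let $y$ be the restriction of $y_0$ to $\{d:a_d^\top\xi>0\}$. The positive part of a standard Gaussian has mean above $1/3$, so
$$\frac13\sum_dy_0^d\|a_d\|_2\le\mathbb E\langle A^\top y,\xi\rangle\le\sqrt{\Lambda m}.$$
Thus $AA^\top$ contributes at most $3\sqrt m\,\Lambda$.

The vertex $y_0$ has at most one coordinate outside $\{0,w^d\}$. That coordinate contributes $\Psi_{dd}\,y_0^d\,y_{(d)}^d\le\Lambda$ to the diagonal part, by (7). The other coordinates contribute at most $y_0^\top\Psi y_0\le\Lambda$ in total.

Finally, (7) gives $5\eta|y|^2\le\Lambda$ for $y=y_0$ and $y=y_{(d)}$. So $E$ contributes at most $11\Lambda/5$. Altogether, $U_1\le29\sqrt m\,\Phi(z_1)$.

For the other two bounds, $Q$ is any PSD matrix. Rescale the coordinates so that $w=\mathbf 1$, and put $\theta=D^{1/3}$. Call $d$ *expensive* if $c^d>\theta^{-2}$, and *cheap* otherwise.

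*Expensive coordinates.* Apply the row-sum procedure to these coordinates alone, obtaining $(z_2,U_2)$. Its vertex $y_0$ has at most $\theta^2+1$ nonzero entries. Write $Q=AA^\top$, and draw the standard Gaussian $\xi$ in the span of the rows $a_d$ with $y_0^d>0$. The argument above gives $U_2\le C\theta\,\Phi(z_2)$.

*Cheap coordinates.* On these coordinates, consider
$$\max\Big\{\langle Q,Y\rangle:\ Y\succeq0,\ Y_{dd}\le1,\ \sum_dc^dY_{dd}\le1\Big\}.$$
If $y\in Z(c)$ is supported on cheap coordinates, then $yy^\top$ is feasible. Compute a feasible $Y$ with at least half the optimal value. Put $U_3=2\langle Q,Y\rangle$ and $z_3^d=\sqrt{Y_{dd}/\theta}$. The cheap costs sum to at most $\theta$, so Cauchy–Schwarz gives $z_3\in Z(c)$.

Nesterov's theorem [Nes98] states that for PSD matrices $Q$ and $Y$, some vector $y$ with $y^d=\pm\sqrt{Y_{dd}}$ has $y^\top Qy\ge\frac2\pi\langle Q,Y\rangle$. Splitting $y$ into its positive and negative parts gives $y^\top Qy\le4\theta\,\Phi(z_3)$. Hence $U_3\le C\theta\,\Phi(z_3)$.

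The oracle returns $U=\min\{U_1,\,2U_2+2U_3\}$ and $z=(z_1+z_2+z_3)/3$, in the original coordinates. The number $U$ is a valid upper bound because $Q$ is PSD. Both ratios follow from $\Phi(z)\ge\max_s\Phi(z_s)/9$. ∎

**Lemma C.2.** *With polynomially many operations and oracle calls, one can compute an allocation satisfying (2). If the oracle has ratio $\alpha$ on every $Q_j$, its size is at most $C\alpha h(\gamma)$.*

*Proof.* Fix $x\in\mathcal X$ and an arm $j$, and put $\tilde c^d=c_j^d+x^d/w^d$. For each $\beta\in\{2,1,\frac12,\dots\}$ with $\beta\ge x_j$, call the oracle on $(Q_j,\tilde c/\beta)$ to obtain $(z_\beta,U_\beta)$. Choose the $\beta$ that maximizes $U_\beta/\beta$. Then $\zeta=z_\beta/2$ lies in $Z(c_j)$. Define
$$\hat\phi_{j,x}(x')=\frac{4U_\beta}{\ell_j(x',\zeta)}.$$
We claim that
$$\phi_j(x)\le\hat\phi_{j,x}(x),\qquad\hat\phi_{j,x}(x')\le16\alpha\,\phi_j(x')\quad\text{for all }x'\in\mathcal X.\tag{8}$$

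For the first inequality, every $z\in Z(c_j)$ has $\ell_j(x,z)\in(\beta'/2,\beta']$ for one of the values $\beta'$ tried. Then $z\in Z(\tilde c/\beta')$. Therefore $\phi_j(x)\le2U_\beta/\beta$, and it remains to note that $\ell_j(x,\zeta)\le x_j+\beta/2\le2\beta$. This argument does not use the oracle's ratio.

The second inequality follows from
$$U_\beta\le4\alpha\,\Phi(\zeta)\le4\alpha\,\phi_j(x')\,\ell_j(x',\zeta),$$
which holds because $\ell_j(x',\cdot)$ is increasing.

Let $\hat F_x=\sum_j\hat\phi_{j,x}$. We look for a point $x$ with $\hat F_x(x)\le16e\alpha\min_{\mathcal X}F$, and may stop if some $\hat F_x$ vanishes. Otherwise $\log\hat F_x$ is convex, because sums of log-convex functions are log-convex. Its partial derivatives are at most $2(K+D)$ in absolute value on $\mathcal X$. Its gradient therefore has norm at most $2(K+D)^{3/2}$.

Online projected gradient descent on convex losses has average regret at most (diameter × gradient bound)$/\sqrt S$ after $S$ steps [Zin03]. Run it on $\mathcal X$ for $S=8(K+D)^3$ steps, with loss $\log\hat F_x$ when the current iterate is $x$. The diameter is at most $\sqrt2$, so the average regret is at most one. By (8), the iterate with the smallest $\hat F_x(x)$ has the required property.

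For this iterate, output
$$n_j=b_j+16\,\frac{\sigma_j\sigma+\hat\phi_{j,x}(x)}{\gamma^2}.$$
Each $b_j$ is the value of a linear-fractional program. Feasibility and the size bound follow from (8) and Theorem 3.3. ∎

**Lemma C.3.** *Given $(\mu,Q)$ with a unique best group, one can compute a certificate with polynomially many operations and oracle calls. If the oracle has ratio $\alpha$ on every $Q_a$, its size is at most $C\alpha H(\mu,Q)$.*

*Proof.* Let $f'=\max_{i\ne*}f_i$, and take $q$ as in (5). Try each $\gamma\in\{\Delta,\Delta/2,\dots\}$ with $\gamma\ge\Delta^2/(16qNK)$, as follows.

For the best group, put $s_j(\rho)=(\rho_j^\top Q_{*,j}\rho_j)^{1/2}$. Minimize the convex function $s=\sum_js_j$ over all $\rho\in\Pi$ with $\langle\rho,\mu_*\rangle\ge f'+\gamma$. At the minimizer, set
$$n_{*,j}=1+\frac{|\rho_j|}{\gamma}+\frac{s_js}{\gamma^2}.$$
Then $W_*(\rho)\le\gamma$.

For each $i\ne*$, apply Lemma C.2 with $\gamma_i=f'+\gamma-f_i\ge\gamma$. The right side of (1) is at least $\gamma_i+\langle g_i,\pi\rangle$, so $(\rho,4n)$ is a certificate. Return the smallest certificate found.

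To bound its size, write $H=H(\mu,Q)$. Take a certificate $(\rho^0,n^0)$ of size at most $2H$, with margin $\gamma^0$. By (5), one of the values tried lies in $(\gamma^0/2,\gamma^0]$. For this $\gamma$, the selection $\rho^0$ is admissible, and Cauchy–Schwarz gives
$$s(\rho^0)^2\le(\gamma^0)^2|n^0|\le8\gamma^2H.$$
By (5), the best group receives a total of $K+1/\gamma+s^2/\gamma^2\le13H$. For each $i\ne*$, the allocation $4n_i^0$ satisfies (2) with $\gamma_i$. Hence $\sum_{i\ne*}h_i(\gamma_i)\le8H$, and Lemma C.2 completes the proof. ∎

**Efficiency.** The linear programs can be solved exactly. The semidefinite program is needed only within a factor of two. The minimum of $s$ is needed only within additive error $\sqrt\gamma$, which the term $1/\gamma$ absorbs. Gradient iterates need only inverse-polynomial accuracy, and every point of $\mathcal X$ gives a valid allocation. The quantities $s_j,\sigma_j,n,\eta,L$ may be rounded upward by a constant factor. So PV is efficient in the bit model.

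**Correctness.** Fix a phase that reaches step 5, and condition on all earlier samples. Suppose that $\hat i\ne*$. Let $\pi$ be an optimal selection of group $*$ under the true means. Put $u_{\hat i,j}=\rho_j$, $u_{*,j}=-\pi_j$, and $u_a=0$ otherwise. Let $G=\sum_au_a^\top\hat\mu_a\ge\hat\gamma$. Then $\sum_au_a^\top\mu_a\le0$, and the certificate gives
$$\frac{|u_a|}{n_a}\le G,\qquad\sum_a\frac{u_a^\top Q_au_a}{n_a}\le G^2.$$
For each sample $X$ of arm $a$ in step 5, put
$$Y=\frac{L\,u_a^\top(X-\hat\mu_a)}{2Gt_a}.$$
Since $t_a\ge Ln_a$, we have $|Y|\le1/2$. Taking products and sums over all these samples, independence gives
$$\mathbb E\prod(1+Y)\le\exp\Big(\sum\mathbb EY\Big)\le e^{-L/2}.$$

Suppose that step 6 accepts. Since $\sum_a|u_a|=2$, we have $\sum Y\ge-L/8$. Each $u_a$ has entries of a single sign, so $u_a^\top\bar S_au_a\le u_a^\top Q_au_a$. This gives $\sum Y^2\le L/4$. By (6), $\prod(1+Y)\ge e^{-3L/8}$.

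By Markov's inequality, acceptance has probability at most $e^{-L/8}=\delta/(2r^2)$. Summing over phases bounds the error probability by $\delta$.

**Sample complexity.** Call a phase *good* if, in each batch that it draws, all empirical moments of $X^d$ and $X^dX^{d'}$ are within $\eta$ of their expectations. By Hoeffding's inequality, given the past, a phase fails to be good with probability at most $8NKD^2e^{-2M\eta^2}=1/4$.

In a good phase, the empirical covariances of both batches are within $3\eta$ of $\Sigma_a$ entrywise, and $\|\bar\mu_a-\hat\mu_a\|_\infty\le\min\{1,2\eta\}$. Therefore, entrywise,
$$\bar S_a\le\Sigma_a+5\eta\mathbf 1\mathbf 1^\top\le Q_a\le\Sigma_a+11\eta\mathbf 1\mathbf 1^\top.\tag{9}$$
In particular, the oracle of Lemma C.1 has ratio $C\alpha$ on every $Q_a$.

Suppose also that $\eta\le1/(8H)$. Take a certificate $(\rho^0,n^0)$ for $(\mu,\Sigma)$ of size at most $2H$. Fix $i\ne*$ and $\pi$, and let $G$ be the right side of (1). By (5), $G\ge4\eta$. Replacing $\mu$ by $\hat\mu$ leaves this right side at least $G/2$, so $\hat i=*$. Replacing $\Sigma$ by $Q$ raises $V_i(\pi)^2$ by at most
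$$11\eta\sum_j\frac{|\pi_j|^2}{n^0_{i,j}}\le11\eta B_i(\pi)\le3G^2.$$
The same holds for $V_*(\rho^0)^2$. Each new width is thus at most $2G$, so $(\rho^0,64n^0)$ is a certificate for $(\hat\mu,Q)$. By Lemma C.3 and (5), step 3 finds a certificate with
$$|n|\le C\alpha H,\qquad\hat\gamma\ge1/(C\alpha H).$$

For a sufficiently large universal constant $C_1$, let $r_0$ be the first phase such that
$$2^r\ge C_1(\alpha H)^2\log(32NKD^2)\qquad\text{and}\qquad NK\,2^r\ge C_1\alpha H\log(1/\delta).$$
In every good phase $r\ge r_0$, we have $\eta\le1/(8H)$ and $2\eta\le\hat\gamma/8$. Using $\log(2r^2)\le2^{1+r/2}$, we also have $L|n|\le NKM$. Together with (9), this shows that the algorithm stops in that phase.

Phase $r$ uses at most $3NK2^r$ samples. Hence
$$\mathbb E\tau\le3NK\Big(2^{r_0+1}+\sum_{s\ge1}2^{r_0+s}4^{-s}\Big)=9NK\,2^{r_0}.$$
This is the stated bound, and it implies that $\tau$ is almost surely finite. With the exact oracle, the same proof gives $\alpha=1$. The last claim of the theorem follows from Theorem 3.2. ∎

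### C.2 Proof of Theorem 4.4

We turn a graph into an environment whose best group is always group 1. A planted clique creates a nearby alternative, which forces every correct algorithm to stop late. The stopping time then reveals the clique.

We use the following consequence of the restricted isometry theorem for bounded orthonormal systems ([RV08]; [FR13, Theorem 12.31]).

**Lemma C.4.** *Let $\chi_1,\dots,\chi_D$ be real orthonormal functions on a probability space, bounded by one in absolute value. Let $\omega_1,\dots,\omega_m$ be independent samples, and put $A_{d,s}=\chi_d(\omega_s)$. If $m\ge Ck\log^4D$, then with probability $1-o(1)$ as $D\to\infty$, every $k$-sparse $z$ satisfies $\|A^\top z\|_2^2\le2m\|z\|_2^2$.*

**The environment.** We refute Conjecture 4.3 with $\beta=1/2-\epsilon/4$. Split the vertices of the input graph into a left and a right half of size $m$, discarding one vertex if necessary. For a left vertex $v$ and a right vertex $s$, let $e_{v,s}=1$ if they are adjacent, and $-1$ otherwise.

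The objectives are the $D=\binom m2$ pairs of left vertices. Define
$$A_{\{v,v'\},s}=e_{v,s}\,e_{v',s},\qquad\kappa=\lfloor m^{\beta}/4\rfloor,\qquad k=\binom\kappa2,\qquad g=\frac1{8D},\qquad\Delta=\frac{gk}D.$$
Both arms of group 1 are constantly $(\frac12+\Delta)\mathbf 1$. Arm $(2,1)$ is constantly $\frac12\mathbf 1$. Arm $(2,2)$ draws a uniform right vertex $s$ and an independent uniform sign $\xi$, and returns
$$X=\Big(\frac12-g\Big)\mathbf 1+\frac\xi4A_{\cdot,s}.$$
This environment $\nu$ is interior, has gap $\Delta$, and can be sampled efficiently. Its only nonzero covariance is $AA^\top/(16m)$, so it has $m$ factors.

**Without a clique.** The columns of $A$ are independent evaluations of the degree-two characters on $\{\pm1\}^m$. Since $k\log^4D=o(m)$, the conclusion of Lemma C.4 holds with probability $1-o(1)$. Assume that it does.

Given $z\in[0,1]^D$, sort its entries in decreasing order and split them into blocks of size $k$. The first block has Euclidean norm at most $\sqrt k$. Each later block has Euclidean norm at most the $\ell_1$ norm of the preceding block, divided by $\sqrt k$. Hence
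$$\|A^\top z\|_2^2\le\frac{2m\,(k+|z|)^2}k.$$
A selection of group 2 has $\pi_2=z/D$ for such a $z$. The right side of (1) is then $G=g(k+|z|)/D\ge\Delta$, and
$$\pi_2^\top\Sigma_{2,2}\pi_2\le\frac{G^2}{8kg^2}.$$
Give every arm the allocation $1/(kg^2)$. Then $V_2(\pi)\le G/2$ and $V_1(\rho)=0$. Both terms $B$ are at most $kg^2=\Delta/8$. So (1) holds, and Theorem 3.2 gives
$$T^*(\nu)\le\frac{16}{kg^2}.\tag{10}$$

**With a clique.** With probability $1-o(1)$, each half contains at least $\kappa$ clique vertices. Choose $\kappa$ of them on each side. Then $A$ equals one on the block formed by the $k$ pairs of chosen left vertices and the $\kappa$ chosen right vertices.

Define $\nu'$ by giving $\xi$ conditional mean $b=12gm/\kappa$ whenever $s$ is a chosen right vertex. For large $m$, we have $b\le1/2$. On the $k$ objectives of the block, the mean of arm $(2,2)$ rises by $b\kappa/(4m)=3g$. On all other objectives, arm $(2,1)$ keeps the efficiency of group 2 at least $1/2$. Group 2 now has value at least $\frac12+2\Delta$, so $\nu'\in\mathrm{Alt}(\nu)$. By data processing from the pair $(s,\xi)$,
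$$\mathrm{KL}(\nu_{2,2},\nu'_{2,2})\le-\frac\kappa{2m}\log(1-b^2)\le\frac{144g^2m}\kappa.\tag{11}$$

**The test.** Suppose that an efficient $\delta$-correct algorithm satisfies (4). Choose $\delta$ to be a power of two such that $\log(1/\delta)$ is polynomial in $m$ and at least $(D/\Delta)^{C_0/\epsilon}$. The second term of (4) is then at most $\log(1/\delta)$. Put
$$t=\Big\lceil\frac{68\,C_0\,m^{1/2-\epsilon}\log(1/\delta)}{kg^2}\Big\rceil.$$
Simulate the algorithm on $\nu$ for $t$ rounds, and report a clique if and only if it has not stopped. This takes time polynomial in $m$.

Without a clique, (4) and (10) give $\mathbb E_\nu\tau\le t/4$ for a $1-o(1)$ fraction of graphs. By Markov's inequality, the test errs with probability at most $1/4+o(1)$.

With a clique, let $p$ be the probability under $\nu$ that the algorithm stops by round $t$ and outputs group 1. Under $\nu'$, this event has probability at most $\delta$. The chain rule for KL, data processing and (11) give
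$$p\log(1/\delta)-\log2\le\frac{144g^2m}\kappa\,t=O\Big(\frac{m^{3/2-\epsilon}}{k\kappa}\Big)\log(1/\delta).$$
Since $k\kappa=\Theta(m^{3/2-3\epsilon/4})$, the right side is $O(m^{-\epsilon/4})\log(1/\delta)$. Hence $p=o(1)$. The algorithm therefore stops by round $t$ with probability at most $p+\delta=o(1)$.

Both error probabilities of the test are below $1/3$ for large $m$. This contradicts Conjecture 4.3. ∎
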